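\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\transitions}{\mathcal{T}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\grad}{grad}

\title{One Switch Suffices:\\ A Short Proof that Potential Shaping Is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    Potential shaping modifies a reward function without changing which policies are optimal.
    A theorem of \citet{jenner2022} says that no other additive shaping does so for all dynamics
    compatible with a given transition graph, provided the graph has distinguishing actions.
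    We give a short, elementary proof of this theorem for arbitrary state and action spaces.
    We fix one outgoing transition in every state and then switch a single one of them.
    The switch cannot change the returns of the shaping term, and writing down this equality
    gives the potential shaping identity. No optimal value functions or preliminary lemmas are
    needed. As a by-product, we determine exactly the transition graphs for which the conclusion
    of the theorem holds.
\end{abstract}

\section{Introduction}
A designer who wants to speed up reinforcement learning will often add a shaping term to the
reward. This is risky, since the agent may end up pursuing the shaping term instead of the task.
It is therefore useful to know which shaping terms are \emph{safe}, in the sense that they can
never change the optimal policies.

\Citet{ng1999} answered this question for a designer who knows nothing about the dynamics:
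the safe terms are those given by \emph{potential shaping}. \Citet{jenner2022} reached the same
answer for a designer who can rule out some transitions in advance. Their main theorem only asks
that the graph of remaining transitions have \emph{distinguishing actions}. Its proof first
characterizes safe terms through optimal $Q$-functions, then shows that they do not depend on
actions, and finally compares two arbitrary infinite trajectories.

Our observation is that one much simpler comparison is enough. Choose an outgoing transition in
every state, and switch the choice in just one state. A safe shaping term must give the same
returns before and after the switch, so the negatives of these returns form a potential for it.

The paper has two main parts. Section~\ref{sec:switch} sets up this argument and compares it
with the earlier one. The complete proof, in Appendix~\ref{app:main}, takes half a page and
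relies on no outside results. Section~\ref{sec:exact} is an application that the proof does not
depend on: it replaces distinguishing actions by a necessary and sufficient condition, answering
a question from the conclusion of \citet{jenner2022}.

\section{Related work}
\paragraph{Potential shaping}
The closest work is \citet{jenner2022}. Theorem~\ref{thm:main} and the framework of
Section~\ref{sec:prelim} are theirs, and we know of no other proof in the same generality.
For complete graphs, \citet{ng1999} read off a potential from the reward for jumping to a
reference state, and they test it in a deterministic environment that offers a choice between
this jump and a detour. Our proof builds on their idea of testing against a default behavior.
We let the default be arbitrary, so that no jumps or reference states have to exist.
The link between potential shaping and trajectory-independent returns also appears in
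\citet[Lemma~B.3]{skalse2022}.

A related line of work holds the dynamics fixed. For finite environments in which every state is
reachable, \citet[Theorem~2.6]{skalse2023} characterize when two rewards order policies in the
same way. Their result concerns expectations over next states, and its potential may depend on
the dynamics. We need one potential that is valid on every allowed transition.

\paragraph{Value functions and policy switching}
Both of our tools are familiar. Changing a policy in one state is the elementary move of policy
iteration~\citep{howard1960}, and its effect on values is a special case of the performance
difference lemma~\citep{kakade2002}. The value function of an arbitrary policy serves as a
potential in the VAL canonicalization of \citet{skalse2024}. Our contribution is to apply these
tools to transitions, varying the policy and the dynamics together.

\section{Preliminaries}\label{sec:prelim}
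\subsection{Transition graphs and Markov Decision Processes}
A \emph{transition graph} $\graph = (\states, \actions, \transitions, \gamma)$ consists of
arbitrary sets of states and actions, a set
$\transitions \subseteq \states \times \actions \times \states$ of allowed transitions, and a
discount factor $\gamma \in [0, 1)$. The transition $(s, a, s')$ \emph{leaves} $s$, and it makes
the action $a$ \emph{available} in $s$. At least one transition must leave each state.

A \emph{reward function} is a bounded map $R: \transitions \to \R$. A \emph{trajectory}
$\tau = (s_0, a_0, s_1, \ldots)$ is a finite or infinite walk along allowed transitions, and its
\emph{returns} are $\int_\tau R := \sum_t \gamma^t R(s_t, a_t, s_{t+1})$.

A Markov Decision Process (MDP) \emph{compatible} with $\graph$ has an arbitrary initial state
distribution and, for each action $a$ available in $s$, a distribution $P(\cdot \mid s, a)$ on
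the states $s'$ with $(s, a, s') \in \transitions$. A \emph{policy} assigns to each state a
distribution on its available actions. It is \emph{optimal} for $R$ if no policy has larger
expected returns over an infinite horizon. As $\states$ and $\actions$ are plain sets, we take
distributions to be discrete; the measurable setting is covered at the end of
Appendix~\ref{app:main}.

\subsection{Potential shaping}
A \emph{potential} is a map $\Phi: \states \to \R$. Its \emph{gradient} is the shaping term
\begin{equation}
    (\grad \Phi)(s, a, s') := \gamma \Phi(s') - \Phi(s)\,.
\end{equation}

\begin{definition}
    A reward function $F$ is \emph{conservative} if its returns along an infinite trajectory are
    determined by the first state. It is \emph{optimality-preserving} if, in every compatible MDP
    and for every reward function $R$, the optimal policies for $R$ and for $R + F$ coincide.
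\end{definition}

\begin{definition}
    $\graph$ has \emph{distinguishing actions} if any two different successors $s', s''$ of a
    state $s$ are reached by transitions $(s, a, s')$ and $(s, a', s'')$ with $a \neq a'$.
\end{definition}

\section{Potentials from a single switch}\label{sec:switch}
\subsection{Plans}
A policy chooses actions and the dynamics choose successors. It is convenient to make both
choices at once.

\begin{definition}
    A \emph{plan} $p$ picks, for each state $x$, a transition $p(x)$ leaving $x$.
    Given a reward function $F$, we write $V_p(x)$ for the returns of $F$ along the infinite
    trajectory that starts in $x$ and always follows $p$.
    For a transition $e$ leaving $s$, the \emph{switched plan} $p[e]$ picks $e$ in $s$ and agrees
    with $p$ everywhere else.
\end{definition}

Plans exist because every state has an outgoing transition. The function $V_p$ involves no
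expectation or maximization, and it is bounded by $\sup |F| / (1 - \gamma)$.

\subsection{Optimality-preserving reward functions}
We state the main theorem of Jenner et al.\ together with its interpretation in terms of
potentials, since one cycle of implications proves both.

\begin{theorem}[\citealp{jenner2022}]\label{thm:main}
    For a reward function $F$ on a transition graph $\graph$, consider the following properties:
    \begin{enumerate}[(i)]
        \item $F$ is the gradient of a bounded potential.
        \item $F$ is conservative.
        \item $F$ is optimality-preserving.
    \end{enumerate}
    Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). If $\graph$ has distinguishing actions,
    all three are equivalent.
\end{theorem}

The substance lies in (iii) $\Rightarrow$ (i), and the potential is $-V_p$ for \emph{any} plan
$p$. Intuitively, two plans that differ in only one state, and use different actions there, are
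two policies in a single MDP. An optimality-preserving $F$ cannot prefer either of them. If they
use the same action, we compare both with a third plan.

\subsection{Comparison with the earlier proof}
The proof in \citet{jenner2022} uses a proposition relating optimality preservation to $Q^*$,
a lemma on action-independence, and an unrolling of the Bellman optimality equation. A further
proposition then constructs the potential. The switching argument needs none of these. It
produces the potential directly, and action-independence is a consequence.

It also avoids the most delicate step of that proof, which relabels the actions of two arbitrary
trajectories so that both can occur under the same deterministic dynamics. Such a relabeling need
not exist. The complete graph with states $1, 2, 3$ and two actions has distinguishing actions,
but a trajectory through $1, 1, 2, 1, 3, \ldots$ moves from state $1$ to three different
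successors, while deterministic dynamics allow at most two. Conflicts of this kind cannot arise
for us, because a plan leaves a state in the same way on every visit.

\section{Beyond distinguishing actions}\label{sec:exact}
Call a state a \emph{decision state} if at least two actions are available in it. Our proof uses
distinguishing actions only to ensure that every state with several outgoing transitions is a
decision state. Even this is more than we need: it is enough that an \emph{earlier} decision can
affect whether, or when, such a state is reached.

\begin{definition}
    Let $L_n(x)$ be the set of end points of the trajectories of length $n$ starting in $x$,
    so that $L_0(x) = \{x\}$. A state $s$ is \emph{steerable} if there are a decision state $x$
    and an integer $n \geq 0$ such that $s \in L_n(x)$ and $|L_k(x)| \geq 2$ for all
    $1 \leq k \leq n$.
\end{definition}

In other words, $s$ is reached before all the possible futures of some decision have merged.
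Taking $n = 0$ shows that decision states are steerable.

\begin{theorem}\label{thm:exact}
    For a transition graph with $0 < \gamma < 1$, the following are equivalent:
    \begin{enumerate}[(i)]
        \item Every state with at least two outgoing transitions is steerable.
        \item Every optimality-preserving reward function is the gradient of a bounded potential.
        \item Every optimality-preserving reward function is conservative.
    \end{enumerate}
    For $\gamma = 0$, the same holds with ``a decision state'' in place of ``steerable''.
\end{theorem}

As an example, take the transitions $(x, a, s)$, $(x, b, u)$, $(s, a, x)$, $(s, a, u)$ and
$(u, a, u)$, with $\gamma > 0$. The two successors of $s$ have no distinguishing actions. But
$L_1(x) = \{s, u\}$, so $s$ is steerable and only potential shaping is safe. If we replace
$(x, b, u)$ by $(x, b, s)$, then $s$ is no longer steerable and other safe shaping terms appear.

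\section{Conclusion}
We have shown that the necessity of potential shaping on a transition graph follows from
switching one transition of an arbitrary plan. Repeating this step along the futures of a
decision identifies all the graphs on which potential shaping is necessary. Like the original
theorem, our results assume bounded rewards and $\gamma < 1$, and they treat the initial state
distribution as unknown. A natural next step is the undiscounted episodic case, where a switch
may create a cycle that never terminates.

\appendix

\section{Proofs}
\subsection{Potentials from a single switch}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    If $\Phi$ is bounded, the returns of $\grad \Phi$ along an infinite trajectory from $s_0$
    telescope to $-\Phi(s_0)$, so (i) implies (ii). Adding a conservative $F$ shifts the expected
    returns of all policies by the same constant, so (ii) implies (iii).

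    Now let $F$ be optimality-preserving and let $\graph$ have distinguishing actions.
    Fix a plan $p$ and a state $s$.

    \emph{Step 1: $V_{p[e]}(s)$ is the same for all transitions $e$ leaving $s$.}
    Let $e \neq e'$ leave $s$. If they use different actions, then no two of the transitions
    $e$, $e'$ and $p(x)$ for $x \neq s$ share a state-action pair. So some compatible
    deterministic MDP contains them all and starts in $s$. In it, the actions of $p[e]$ and of
    $p[e']$ define two policies, with returns $V_{p[e]}(s)$ and $V_{p[e']}(s)$ under $F$. Both
    policies are optimal for the reward $0$, hence for $0 + F$, so these returns are equal.
    If instead $e$ and $e'$ use the same action, they lead to different successors. Distinguishing
    actions then give a transition leaving $s$ with another action, and we compare both $e$ and
    $e'$ with that one.

    \emph{Step 2: the potential.}
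    Let $e = (s, a, s')$ be any transition leaving $s$. Since $p[p(s)] = p$, Step~1 gives
    $V_{p[e]}(s) = V_p(s)$. Starting from $s'$, the plans $p[e]$ and $p$ follow the same
    trajectory until they first reach $s$, if they ever do, so $V_{p[e]}(s') = V_p(s')$ as well.
    Substituting these two equalities into $V_{p[e]}(s) = F(e) + \gamma V_{p[e]}(s')$ yields
    \begin{equation}\label{eq:key}
        V_p(s) = F(s, a, s') + \gamma V_p(s')\,.
    \end{equation}
    As $s$ and $e$ were arbitrary, $F$ is the gradient of the bounded potential $-V_p$.
\end{proof}

The proof also applies if $\states$ and $\actions$ are measurable spaces with measurable
singletons, and rewards, dynamics and policies must be measurable. Step~1 involves only two
trajectories, so we can take any compatible MDP and any policy and overwrite them at the
countably many points these trajectories visit. The resulting $V_p$ is measurable, since by
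\eqref{eq:key} it equals the value function of that policy under $F$.

\subsection{Beyond distinguishing actions}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
    Theorem~\ref{thm:main} shows that (ii) implies (iii). For the other implications, assume
    first that $\gamma > 0$.

    \emph{(i) implies (ii).}
    Let $F$ be optimality-preserving. Call a state $s$ \emph{settled} if \eqref{eq:key} holds for
    every plan $p$ and every transition leaving $s$. A state with one outgoing transition is
    settled by the definition of $V_p$, and a decision state is settled by Steps~1 and~2 above.
    It suffices to show that steerable states are settled, since then $F = \grad(-V_p)$.
    By induction, this reduces to the following claim: if $n \geq 1$, all states in
    $L_0(x), \ldots, L_{n-1}(x)$ are settled, and $|L_n(x)| \geq 2$, then every $s \in L_n(x)$
    is settled.

    Pick $u \in L_n(x)$ with $u \neq s$, and trajectories $\sigma$ and $\tau$ of length $n$ from
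    $x$ to $s$ and to $u$. Applying \eqref{eq:key} along both gives, for every plan $p$,
    \begin{equation}
        \int_\sigma F + \gamma^n V_p(s) = V_p(x) = \int_\tau F + \gamma^n V_p(u)\,.
    \end{equation}
    So $V_p(s) - V_p(u)$ does not depend on $p$. For a plan $p$ and a transition $e$ leaving $s$,
    the difference $D := V_{p[e]} - V_p$ therefore satisfies $D(u) = D(s)$. On the other hand,
    $D(u) = \gamma^T D(s)$, where $T \geq 1$ is the first time at which $p$ reaches $s$ from $u$,
    and $\gamma^T := 0$ if it never does. Since $\gamma^T < 1$, we get $D(s) = 0$. Step~2 now
    shows that $s$ is settled.

    \emph{(iii) implies (i).}
    Suppose that transitions $e \neq e'$ leave a state $s$ that is not steerable. Let $F$ be $1$
    on $e$ and $0$ elsewhere. For any plan $p$ we have $V_{p[e]}(s) \geq 1$ and
    $V_{p[e']}(s) = 0$, so $F$ is not conservative.

    To see that $F$ is optimality-preserving, fix a compatible MDP and two policies. Let $W(x)$
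    and $W'(x)$ be their expected returns under $F$ when started in $x$, and set
    $\delta := \sup_x |W(x) - W'(x)| < \infty$. We check that
    $|W(x) - W'(x)| \leq \gamma \delta$ for every state $x$.
    \begin{itemize}
        \item If $x$ is not a decision state, both policies take the same action in $x$, and
              conditioning on the next state gives the bound.
        \item If $s$ cannot be reached from $x$, then $W(x) = W'(x) = 0$.
        \item Otherwise, $x$ is a decision state and there is a least $n$ with $s \in L_n(x)$.
              As $s$ is not steerable, $L_k(x)$ is a singleton $\{y\}$ for some
              $1 \leq k \leq n$. No trajectory from $x$ visits $s$ before time $k$, so its first
              $k$ rewards vanish. Thus $W(x) = \gamma^k W(y)$ and $W'(x) = \gamma^k W'(y)$, which
              gives the bound.
    \end{itemize}
    Hence $\delta \leq \gamma \delta$, so $\delta = 0$. Adding $F$ therefore shifts the expected
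    returns of all policies equally, so $F$ is optimality-preserving and (iii) fails.

    Finally, let $\gamma = 0$. If every state with several outgoing transitions is a decision
    state, Steps~1 and~2 give (ii). Otherwise, take $F$ as above at a state $s$ with several
    outgoing transitions but only one available action. It is again not conservative. Its expected
    returns equal the probability that the first transition is $e$, which does not depend on the
    policy, so (iii) fails.
\end{proof}

\end{document}
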